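# Stochastic Graph Filters Identify the Graph from a Single Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic graph neural networks (SGNNs) operate over graphs whose links fail independently in every communication round. Existing analyses bound or constrain the resulting fluctuations. We ask what these fluctuations reveal, and prove that they reveal the whole graph. Among connected graphs of bounded size, the output distribution of one linear stochastic graph filter at one node determines the rooted graph up to isomorphism. This holds for all but finitely many failure probabilities, and for every failure probability on regular graphs. It needs no identifiers, port numbers or random inputs. The distributions are even linearly independent. Consequently, a two-layer SGNN approximates every nonnegative isomorphism-invariant node function with arbitrarily small variance. We also show that no fixed number of moments suffices for identification.

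## I. Introduction

Graph neural networks (GNNs) process networked data by alternating graph filters with pointwise nonlinearities. A filter requires only exchanges between neighbors, so it can run on the physical network that produced the data. Links in such a network fail, and each exchange then takes place over a different random subgraph.

The work in [1] computed the mean of a graph filter in this setting and bounded its variance, while [2] introduced SGNNs and extended the bound to them. Gao and Isufi [3] trained SGNNs under a variance constraint. They argued that the constraint costs spectral discrimination, and they bounded the duality gap of a surrogate problem under a universality assumption. These works do not ask what information the fluctuations carry.

Randomness is known to help in other models. A deterministic GNN with constant input is limited by the Weisfeiler–Leman test [4], [5]. Random node features make nonlinear message passing universal on graphs of bounded size [6]. Approximation rates are given in [7], and [8] shows that universality fails uniformly over sizes. With a white input, the variance of a linear filter separates graphs with different spectra [9]. The closest architecture to ours is DropGNN [10], which deletes random nodes. Its general separation theorem uses port numbers and nonlinear message passing.

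A related literature asks what a local observer can learn from a random process [11]. The return times of a random walk do not determine the graph [12]. Reconstruction is possible if the observer follows the walk and recognizes revisited nodes [13].

In a stochastic graph filter, the observer stays at one node and sees one number per round. All other nodes merely add what they receive. We show that this suffices. Our contribution has three parts.

(i) *Identification (Section III).* The distributions observed at the roots of non-isomorphic rooted graphs are linearly independent. The graphs are unweighted and arbitrary. Only the common failure probability must avoid a finite set, which is empty for regular graphs.

(ii) *Universality with small variance (Section IV-A).* A two-layer SGNN that communicates only in its first layer is universal on graphs of bounded size, with mean squared error $O(1/F)$ at width $F$.

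(iii) *Limits of moments (Section IV-B).* No fixed number of moments identifies all graphs.

Section V concludes the paper. Proofs and supporting lemmas are in the appendices.

## II. Stochastic Graph Neural Network

All graphs are simple and connected and have at least two nodes. The shift operator is the adjacency matrix $A$, and $\delta_i$ denotes the indicator vector of node $i$.

**Definition 1** (Link failures). Fix $0<p<1$. In round $k$, each edge is dropped with probability $p$, independently over edges and rounds. The remaining graph has adjacency matrix $A_k$.

This is the GRES$(p,0)$ model of [3] with every edge subject to failure.

**Architecture [2].** A stochastic graph filter of order $K$ maps a signal $x$ to

$$Hx=\sum_{k=0}^K h_kx^{(k)},\qquad x^{(k)}=A_k\cdots A_1x .$$

We call $x^{(k)}$ the *state*. We use SGNNs of the form

$$\Phi=\sigma\Big(\sum_{f=1}^F w_f\,\sigma(H^fx)\Big), \tag{1}$$

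where $\sigma$ is the ReLU and, as in [2], [3], different filters use independent graph realizations. The second layer consists of filters of order zero. The variance ${\rm Var}[\Phi]$ is the average of the variances at the nodes.

**Problem motivation.** At a node $o$, every filter output is a linear function of the *record*

$$y=(y_0,\dots,y_K),\qquad y_k=[x^{(k)}]_o .$$

Take $x=\mathbf 1$ on a $d$-regular graph and put $\pi=1-p$. The mean $\mathbb E[y_k]=(\pi d)^k$ reveals only $d$. However, the first-round degrees of adjacent nodes have covariance $p\pi$. If $o$ lies in $T$ triangles, this gives

$${\rm Var}[y_2]=p\pi^2\,(d^2+\pi d^3+2\pi T).$$

The variance thus separates the triangular prism from $K_{3,3}$, which no deterministic GNN with this input can do. How much of the graph does the full distribution determine?

## III. Identification from One Node

**Definition 2** (Instance). An instance $\mathcal I=(\mathcal G,o,x)$ consists of a graph, a root $o$ and a signal with positive entries. The distribution of its record is $\mu^K_{\mathcal I}$. Two instances are *equivalent* if some graph isomorphism maps $o$ to $o'$ and carries $Ax$ to $A'x'$.

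For all-ones signals, equivalence is isomorphism of rooted graphs.

**Theorem 1.** *Consider a finite family of pairwise inequivalent instances. There are an order $K$ and a finite set $\mathcal P$ of algebraic numbers such that the distributions $\mu^K_{\mathcal I}$ are linearly independent for every $p\in(0,1)\setminus\mathcal P$.*

*Proof.* See Appendix A.

**Theorem 2.** *If all graphs in the family are regular and all signals are $\mathbf 1$, Theorem 1 holds with $\mathcal P=\emptyset$.*

*Proof.* See Appendix B.

Independence persists when $K$ grows. Since records take finitely many values, one generic coefficient vector $h$ separates them all, so the theorems also hold for the scalar output of a single filter. Independence also identifies mixtures: the distribution at a uniformly random node determines the unrooted graph.

The proofs examine records produced by a few widely spaced failures and use three mechanisms.

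1) *Timing.* Between failures, the record obeys a linear recurrence. Its violations locate the failures in time. Detecting faults through such relations is classical [14], and the dependence of the delay on distance appears in [15].

2) *Reading and writing.* A failed edge reveals the state at its ends to the root, and it injects a signal at those ends. Rounds in which the root is isolated let us separate these effects.

3) *Continuation.* The record is a sum of exponentials in the waiting times. Identities for long waits therefore extend to a wait of one round, where they test adjacency.

**Remark 1.** Theorem 1 is false if $Ax$ is replaced by $x$ in Definition 2. Consider stars rooted at the center, with $x_o=1$ and $d$ leaf values in $\{1,\dots,d\}$. The distribution of the record depends linearly on the joint distribution of $y_1$ and the number of edges surviving round one. The latter lies in a space of dimension at most $(d+1)(d^2+1)$, whereas there are $\binom{2d-1}{d}$ multisets of leaf values.

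## IV. Variance and Discrimination

### A. Universality

Apply Theorem 1 to the $J$ isomorphism classes of rooted graphs with at most $n$ nodes, with input $\mathbf 1$. Fix the resulting $K$ and any $p\notin\mathcal P$.

**Theorem 3.** *Let $\varphi(\mathcal G,i)\ge0$ be invariant under rooted isomorphism. There is a constant $C$ such that, for every $F\ge J$, some SGNN (1) satisfies*

$$\mathbb E\big[([\Phi]_i-\varphi(\mathcal G,i))^2\big]\le C/F$$

*at every node of every graph with at most $n$ nodes. In particular, ${\rm Var}[\Phi]\le C/F$. Restricted to regular graphs, with $K$ from Theorem 2, this holds for every $p$.*

*Proof.* See Appendix C.

Now take a finite training set of such graphs with nonnegative node labels. Let $\mathbb P$ be the infimum of the expected mean squared error of (1), subject to ${\rm Var}[\Phi]\le C_v$ on each graph. Let $\mathbb D$ be the Lagrangian dual value, and let $\mathbb P^\star$ be the least error of any invariant node function.

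**Corollary 1.** *There is a constant $C$ such that, for every $C_v>0$ and $F\ge\max\{J,C/C_v\}$,*

$$\mathbb P^\star\le\mathbb D\le\mathbb P\le\mathbb P^\star+C/F .$$

In this setting, the original variance constraint of [3] has vanishing cost and vanishing duality gap, with no universality assumption. The first layer converts fluctuations into information about the graph, and the second layer averages them out. This is consistent with the trade-off in [3], which concerns a fixed architecture.

### B. Limits of Moments

**Proposition 1.** *For every $r$, there are non-isomorphic rooted graphs whose records for the input $\mathbf 1$ have the same joint moments up to order $r$, for all $p$ and $K$.*

*Proof.* See Appendix D.

The variance alone therefore cannot replace the distribution in Theorem 1.

**Remark 2.** These results concern expressive power. The proofs use rare events and give no useful bounds on $K$ or $C$. They do not cover the Laplacian shift, and we do not know whether exceptional values of $p$ exist for irregular graphs.

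## V. Conclusions

Outside a finite set of failure probabilities, independent link failures make a linear graph filter a complete invariant of rooted graphs of bounded size. One nonlinearity and one average turn this invariant into a universal SGNN with arbitrarily small variance. It remains to determine the filter order and width that identification requires.

## Appendix A: Proof of Theorem 1

**Probes.** Let $N$ be twice the largest number of nodes in the family. A *failure set* is a finite set of pairs (edge, round). Dropping exactly these pairs produces an infinite record.

The *depth* of a node is its distance from the root. The depth $\ell(e)$ of an edge is the smaller depth of its ends. An edge is *radial* if its ends have different depths. An instance is a *star* if all its edges contain the root. We write $d$ for the root degree and $R$ for the number of radial edges. Primes refer to a second instance.

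A *schedule* consists of rounds $0=t_0<t_1<\dots<t_{3m}$ whose gaps $g_\tau=t_\tau-t_{\tau-1}-1$ are at least $3N$. The gap $g_\tau$ is odd if $\tau\equiv1\pmod 3$ and even otherwise. Put $K=t_{3m}+2N$.

A *word* is a sequence $\mathbf e=(e_1,\dots,e_m)$ of radial edges. Its *probe* $D(\mathbf e)$ consists of $3m$ *events*:

- in rounds $t_{3a-2}$ and $t_{3a-1}$, all root edges fail (a *cut*);
- in round $t_{3a}$, only $e_a$ fails.

A word is *balanced* if the number of occurrences of each radial edge is within $m/(3R^2)$ of $m/R$. By the law of large numbers, $(1-o(1))R^m$ words are balanced as $m\to\infty$.

For each $m$, Lemmas 1–4 in Appendix E give a schedule, with gaps as large as desired, that has the following properties. Suppose $\mathcal I$ is not a star. Suppose a failure set $D'$ of $\mathcal I'$, contained in rounds $1,\dots,K$, has the same record as $D(\mathbf e)$ up to round $K$.

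- **(P1)** $\mathcal I'$ is not a star, and $|D'|\ge m(2d'+1)$.
- **(P2)** If equality holds, $D'$ is the probe of a word $\mathbf e'$, and the infinite records agree.
- **(P3)** If also $R=R'$ and both words are balanced, the instances are equivalent.

**Counting.** Let $\mathfrak J$ be a nonempty set of non-star members of the family. Choose $\mathcal I_*\in\mathfrak J$ with the largest number $R$ of radial edges. Let $\mathcal Y$ be the set of records of its balanced words, and let $Z_{\mathcal I}$ count the words of $\mathcal I$ with record in $\mathcal Y$. Any other member of $\mathfrak J$ either has fewer radial edges or, by (P3), contributes only unbalanced words. Hence, for $\mathcal I\in\mathfrak J$,

$$\lim_{m\to\infty}Z_{\mathcal I}/R^m=\begin{cases}1,&\mathcal I=\mathcal I_*,\\0,&\mathcal I\ne\mathcal I_*.\end{cases} \tag{2}$$

**Independence.** On a graph with $M$ edges, a failure set $D$ in the first $K$ rounds has probability $p^{|D|}(1-p)^{MK-|D|}$. So each $\mu^K_{\mathcal I}$ is a vector of integer polynomials in $p$.

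Suppose these vectors are dependent over $\mathbb Q(p)$ for every $K$. The finite-dimensional spaces of relations decrease with $K$, so one nontrivial relation

$$\sum_{\mathcal I}w_{\mathcal I}(p)\,\mu^K_{\mathcal I}=0 \tag{3}$$

with polynomial coefficients holds for all $K$. Discard the instances with zero coefficient.

If only stars remain, divide (3) by the largest power of $p$ common to the coefficients and set $p=0$. This gives a nontrivial relation among point masses at records beginning with $(x_o,[Ax]_o,dx_o)$. These triples differ for inequivalent stars, a contradiction.

Otherwise, let $d$ be the least root degree among the remaining non-stars. Among those of root degree $d$, let $\omega$ be the least order of vanishing of $w_{\mathcal I}$ at zero, and let $\mathfrak J$ consist of those attaining it. Write $\gamma_{\mathcal I}\neq0$ for their coefficients of $p^\omega$.

Take $m>\omega$ and evaluate (3) on $\mathcal Y$. By (P1), instances outside $\mathfrak J$ contribute nothing to the coefficient of $p^{\omega+m(2d+1)}$. By (P2), this coefficient is

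$$\sum_{\mathcal I\in\mathfrak J}\gamma_{\mathcal I}Z_{\mathcal I}=0,$$

which contradicts (2) for large $m$.

Thus, for some $K$, the matrix of distributions has a maximal minor that is a nonzero integer polynomial. Take $\mathcal P$ to be its set of roots. ∎

## Appendix B: Proof of Theorem 2

Theorem 1 leaves finitely many values of $p$, so it suffices to find an order for each fixed $p$. If none exists, a relation (3) with nonzero real coefficients holds for all $K$ on some subfamily.

Let $d$ be the largest degree in this subfamily, and let $n$ be the largest number of nodes at that degree. Let $\mathfrak J$ consist of the instances attaining both. There is only one instance of degree one, so $d\ge2$ and $\mathfrak J$ contains no star. Choose $\mathcal I_*$ as in Appendix A, but extend the records in $\mathcal Y$ to round $K'=K+g$. By (P2), this does not change $Z_{\mathcal I}$. Below, $o(1)$ refers to $g$ and all gaps tending to infinity with $m$ fixed.

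**Mass loss.** Normalize the state in round $k$ by $d^k$. Applied to a constant state, a cut multiplies the mean entry by $1-2/n$, and a single failure multiplies it by $1-2/(dn)$. In a bipartite graph, both sides lose equal mass. Let $\rho_\tau(n)>0$ be the product of these factors over the first $\tau$ events. By mixing, the normalized state at the end of the following gap is $\rho_\tau(n)\mathbf 1+o(1)$.

Suppose $D'$ produces a record in $\mathcal Y$ on an instance of the subfamily. Since $y_1=d$, that instance has degree $d$, and so $n'\le n$. By the proof of Lemma 1, $D'$ contains a failure within $N$ rounds of each $t_{3a}$. It also drops every root edge in round $t-1$ or $t$, for each cut round $t$.

Suppose $t=t_\tau$ is the first cut for which a root edge fails in round $t-1$. Additional failures only decrease the state, so

$$\rho_{\tau-1}(n)+o(1)=d^{1-t}y_{t-1}\le(1-1/d)\,\rho_{\tau-1}(n')+o(1),$$

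which is impossible. Hence $D'$ contains a set $D_0'$ consisting of all the cuts and one failure near each $t_{3a}$.

**No extra failures.** For a failure set $Q$ within the first $K$ rounds, let $s(Q)$ be the probability that a stationary simple random walk on $\mathcal G'$ avoids it. The average of the normalized record of $Q$ in rounds $K'-1$ and $K'$ is $s(Q)+o(1)$. Thus every such $Q\subseteq D'$ satisfies

$$s(Q)\ge\rho_{3m}(n)-o(1). \tag{4}$$

Since $s(D_0')=\rho_{3m}(n')+o(1)$, we get $n'=n$.

Suppose $(e,k)\in D'\setminus D_0'$ with $k\le K$. The walk traverses $e$ in round $k$ in a prescribed direction with probability $1/(dn)$. If $e$ is a root edge, direct it away from the root when round $k+1$ is a cut, and toward the root otherwise.

Extend the walk forward and backward. Avoiding $D_0'$ constrains at most $5m$ steps, each of which must avoid one of $d\ge2$ neighbors. Therefore

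$$s(D_0'\cup\{(e,k)\})\le s(D_0')-2^{-5m}/(dn),$$

contradicting (4). So $D'$ coincides with $D_0'$ up to round $K$, and (P2) applies.

**Conclusion.** By positivity and monotonicity, later failures preserve the record up to $K'$ exactly when each such failure $(e,k)$ satisfies $k+\ell(e)>K'$. There are $\Lambda_{\mathcal I}=\sum_e\ell(e)$ such pairs with $k\le K'$. Hence $\mu^{K'}_{\mathcal I}(\mathcal Y)$ vanishes outside $\mathfrak J$, and on $\mathfrak J$ it equals

$$Z_{\mathcal I}\,p^{m(2d+1)}(1-p)^{K'dn/2-m(2d+1)-\Lambda_{\mathcal I}} .$$

Relation (3) gives $\sum_{\mathfrak J}w_{\mathcal I}(1-p)^{-\Lambda_{\mathcal I}}Z_{\mathcal I}=0$ for every $m$, contradicting (2). ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

We first show that the vectors $\big(\mathbb E_{\mathcal I}[\sigma(h^\top y)]\big)_{\mathcal I}$, for $h\in\mathbb R^{K+1}$, span $\mathbb R^J$. Otherwise, by linear independence of the distributions, a nonzero finitely supported signed measure annihilates every function $\sigma(h^\top y)$. Choose $h$ that separates its atoms. Since $y_0=1$, we can shift $h_0$ so that $h^\top y>0$ at exactly one atom, a contradiction.

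Hence $\varphi$ is a linear combination of the means of $J$ rectified filter outputs. Use $\lfloor F/J\rfloor$ independent copies of each filter and average them with the corresponding weights. The argument of the outer ReLU in (1) then has mean $\varphi$ and variance at most $C/F$. The ReLU is 1-Lipschitz and fixes $\varphi\ge0$, which proves Theorem 3.

For the corollary, the mean of any SGNN is an invariant node function. By Jensen's inequality its cost is at least $\mathbb P^\star$, so zero multipliers give $\mathbb D\ge\mathbb P^\star$. Weak duality gives $\mathbb D\le\mathbb P$.

Finally, apply Theorem 3 to the optimal invariant function, which is the weighted mean label on each isomorphism class. The resulting network is feasible. The cross term in its squared error sums to zero on each class, so its cost is at most $\mathbb P^\star+C/F$. ∎

## Appendix D: Proof of Proposition 1

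For every $s$, there are non-isomorphic graphs satisfying the same sentences of first-order logic with counting quantifiers and $s$ variables [16]. Take $s=2r$ and add to each graph a marked root adjacent to all nodes. This preserves both properties.

A joint moment $\mathbb E[y_{k_1}\cdots y_{k_r}]$ equals $\sum_c W_c(1-p)^c$. Here $W_c$ counts the $r$-tuples of walks of lengths $k_1,\dots,k_r$ that end at the root and use exactly $c$ distinct pairs (edge, round). Lower moments are included because $y_0=1$.

Let $W_c^k(\mathbf u)$ count the partial tuples through round $k$ with current positions $\mathbf u$, keeping finished walks at the root. Then $W^{k+1}_c(\mathbf u)$ is a sum of terms $W^k_{c'}(\mathbf v)$. Which terms occur depends only on equalities and adjacencies among $\mathbf u$, $\mathbf v$ and the root.

By induction, each statement assigning an integer value to $W_c^k(\mathbf u)$ is expressible with counting quantifiers and $2r$ variables. Thus the numbers $W_c$ agree in the two graphs. ∎

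## Appendix E: Lemmas and Proofs

Fix two instances of the family, with $\mathcal I$ not a star. Put $r_i(g)=[A^g]_{oi}$ for $g\ge0$ and $r_i(g)=0$ for $g<0$. We use two facts.

*Recurrence.* Choose a monic polynomial $\chi$ of degree $N$ that annihilates $A$ and $A'$. If rounds $k+1,\dots,k+N$ contain no failure, either record satisfies

$$\sum_{s=0}^N\chi_s\,y_{k+s}=0. \tag{5}$$

*Positivity.* In a non-star, some edge survives a cut or a single failure. If the state was positive, it remains positive at both ends of that edge. It is therefore positive everywhere after $N/2$ further rounds without failures.

**Lemma 1.** *Suppose $D'$, contained in rounds $1,\dots,K$, has the same record as $D(\mathbf e)$ up to round $K$. Then (P1) holds. In the case of equality, $D'$ consists of cuts in rounds $t_{3a-2}$ and $t_{3a-1}$ and single failures $(e_a',t_{3a}+c_a)$ with $|c_a|<N$.*

*Proof.* At a cut round $t$, we have $y_t=0$ and $y_{t-2},y_{t+N}>0$. In a star, $y_t=0$ forces $y_{t+2s}=0$ for all $s\ge0$. Since $N$ is even, $\mathcal I'$ is not a star. A root edge active in both rounds $t-1$ and $t$ would give $y_t\ge y_{t-2}$. So each root edge of $\mathcal G'$ fails in one of these rounds.

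The failure of $e_a$ first changes the record in round $k=t_{3a}+\ell(e_a)$. Hence (5) is violated on the window ending at $k$, and $D'$ has a failure in rounds $k-N+1,\dots,k$. All these windows and the cut windows are disjoint, which proves the bound.

Under equality, there are no other failures. Suppose $t$ is the first cut for which a root edge of $\mathcal G'$ fails in round $t-1$. The preceding state is positive, so (5) is violated on the window ending at $t-1$. But it holds there for $D(\mathbf e)$, a contradiction. ∎

Call $\mathbf e$ and the data $(e_a',c_a)_{a\le m}$ *matched* if, for every schedule and every $0\le\tau\le3m$, their first $\tau$ events produce the same infinite record.

**Lemma 2.** *For each $m$, there is a schedule with arbitrarily large gaps for which the equality case of Lemma 1 always gives matched data.*

*Proof.* There are finitely many choices of instances, words and data. For each choice, consider the differences $y_{t_\tau+s}-y'_{t_\tau+s}$ for $-N\le s\le2N$, with $s\ge0$ if $\tau=0$.

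Every matrix exponent that depends on a gap is positive, and the parities of the gaps are fixed. By diagonalization, each difference is a finite sum

$$\sum_\theta b_\theta\prod_{\tau}\theta_\tau^{g_\tau}$$

over distinct vectors $\theta$ with positive entries. Choose $g_{3m}$ large, then $g_{3m-1}$ much larger, and so on. The lexicographically largest term then dominates each nonzero sum.

For this schedule, agreement of the records forces all their difference sums to vanish identically. The records then agree on these windows for every schedule. Recurrence (5) extends the agreement across each gap, and indefinitely if the later events are omitted. ∎

**Lemma 3.** *For matched data, every $c_a$ is zero and every $e_a'$ is radial, with $\ell(e_a')=\ell(e_a)$. Pair each end $i$ of $e_a$ with the end $i'$ of $e_a'$ of the same depth. Each pair has a number $\alpha_i>0$ such that*

$$r'_{i'}=\alpha_ir_i,\qquad [A'x']_{i'}=\alpha_i[Ax]_i . \tag{6}$$

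*Any two pairs $(i,i')$ and $(u,u')$ satisfy $A'_{i'u'}=A_{iu}$.*

*Proof.* Hats denote pairs: $\hat z=(z,z')$, $\hat A=A\oplus A'$ and $\hat\delta=(\delta_o,\delta_{o'})$. Define

$$\mathcal K={\rm span}\{\hat A^s\hat\delta:s\ge1\},\qquad
\mathcal O=\{\hat z:[A^gz]_o=[A'^gz']_{o'}\text{ for all }g\ge0\}.$$

On $\mathcal O$, a cut acts by

$$\hat C\hat z=\hat A\hat z-z_o\hat A\hat\delta-[Az]_o\hat\delta . \tag{7}$$

At the first cut, $\hat z$ and $\hat C\hat z$ both lie in $\mathcal O$, and $z_o>0$. So $\Delta=r_o-r'_{o'}$ satisfies $z_o\Delta(g+1)+[Az]_o\Delta(g)=0$, with $\Delta(0)=0$. Thus $\Delta=0$ and $\hat\delta\in\mathcal O$. In particular, the graphs have the same spectral radius $\lambda$, and both or neither are bipartite.

Let $\mathcal U_\tau$ be the span, over all schedules, of the state pairs in round $t_\tau-1$ under the first $\tau-1$ events. In the bipartite case, also include the pairs obtained by restricting both inputs to the side of the root. This restriction only zeroes the odd entries of the records, so they still agree.

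Each $\mathcal U_\tau$ lies in $\mathcal O\cap{\rm range}\,\hat A$. Increasing $g_\tau$ by two shows that it is invariant under $\hat A^2$. It is therefore invariant under the spectral projectors of $\hat A^2$, and $\hat A^2\mathcal U_\tau=\mathcal U_\tau$.

Suppose event $\tau$ occurs in the same round in both graphs and acts by $\hat S$. Since $\hat A^2$ is invertible on the range of $\hat A$, we may shorten the next gap:

$$\hat A^g\hat S\,\mathcal U_\tau\subseteq\mathcal U_{\tau+1}\quad\text{for all }g\ge1\text{ with }g\equiv g_{\tau+1}\!\!\pmod 2. \tag{8}$$

Likewise, $(Ax,A'x')\in\mathcal U_1$.

**Two cuts generate $\mathcal K$.** Let $\hat P_\lambda$ be the projector of $\hat A^2$ for $\lambda^2$. In each graph, its range is spanned by the Perron vector or, in the bipartite case, by its restrictions to the two sides. So $\mathcal O\cap{\rm range}\,\hat P_\lambda$ has dimension at most one or two, respectively.

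By positivity of the states, $\hat P_\lambda\mathcal U_\tau$ attains this dimension. Hence every $\mathcal U_\tau$ contains $\hat P_\lambda\hat\delta$ and $\hat P_\lambda\hat A\hat\delta$. It thus contains $\hat v=\hat P_\lambda(\hat A+\lambda)\hat\delta$, which satisfies $\hat A\hat v=\lambda\hat v$ and $v_o>0$.

Let $\hat P=P\oplus P'$ be the projector for another eigenvalue $\nu^2>0$, and put $\hat q=\hat P(\hat A+\lambda)\hat\delta$. By (7), $\hat P\hat C\hat v=-v_o\hat q$. The gaps after cuts are even, so (8) places $\hat q$ in both $\mathcal U_{3a-1}$ and $\mathcal U_{3a}$. It then places $\hat P\hat C\hat q$ in $\mathcal U_{3a}$.

Using $[Aq]_o-\lambda q_o=(\nu^2-\lambda^2)P_{oo}$ in (7), we obtain

$$\hat P\hat C\hat q-(\lambda-q_o)\hat q=(\nu^2-\lambda^2)(1-P_{oo})\,\hat P\hat\delta .$$

Here $P_{oo}<1$, because the Perron vector is nonzero at $o$. So $\mathcal U_{3a}$ contains $\hat P\hat\delta$, and hence also $\hat P\hat A\hat\delta$. Together with the Perron components, these vectors span $\mathcal K$.

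For $\hat z\in\mathcal U_{3a-2}$, the vector $\hat A^2\hat C\hat A^2\hat C\hat z$ lies in $\mathcal U_{3a}$ and equals $\hat A^6\hat z$ modulo $\mathcal K$. We conclude that

$$\mathcal K\subseteq\mathcal U_{3a},\qquad \mathcal U_{3a-2}\subseteq\mathcal U_{3a}. \tag{9}$$

**The offsets vanish.** Write $e_a=ij$, $e_a'=i'j'$ and $c=c_a$, and let the two edges have depths $\ell$ and $\ell'$. The two failures change the records equally. Thus, for $\hat z\in\mathcal U_{3a}$ and every integer $g$,

$$r_i(g)z_j+r_j(g)z_i=r'_{i'}(g-c)[A'^cz']_{j'}+r'_{j'}(g-c)[A'^cz']_{i'} . \tag{10}$$

Negative powers are taken on the range of $A'$.

Define the symmetric function $\phi(g,s)=r_i(g)r_j(s)+r_j(g)r_i(s)$, and define $\phi'$ likewise. By (9), we may take $\hat z=\hat A^s\hat\delta$, which gives

$$\phi(g,s)=\phi'(g-c,s+c)\qquad\text{whenever }s\ge1,\ s+c\ge1. \tag{11}$$

Comparing the least $g$ at which either side can be nonzero yields $\ell=\ell'+c$.

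Suppose $c\ne0$. The next argument does not use radiality, so we may exchange the graphs and assume $k=\ell'-\ell>0$. Applying (11), symmetry, and (11) again gives

$$\phi(g,s)=\phi(s-2k,\,g+2k)\qquad(g\ge0,\ s\ge k+1). \tag{12}$$

If $\ell'\ge2$, take $s=\ell+2k-1$. The right side vanishes for all $g$, because its first argument is below $\ell$. The left side does not, because $r_i(s)+r_j(s)>0$ for $s\ge\ell$.

The remaining case is $\ell=0$ and $k=1$, say with $i=o$. At $(g,s)=(1,2)$, equation (12) reads $d=r_j(3)$. Since $r_j(3)\ge d+\deg(j)-1$, node $j$ is a leaf, and $r_j(g)=r_o(g-1)$. At $(3,2)$, equation (12) now reads $d^2=r_o(4)$. But

$$r_o(4)=d^2+\sum_{u\ne o}r_u(2)^2,$$

so the instance is a star. Neither instance is a star, and hence $c=0$.

**Reading.** By symmetry, $\phi=\phi'$ for all $g,s\ge0$; at $(0,0)$ both vanish. Since $e_a$ is radial, $\phi(\ell,\ell)=0$, so $e_a'$ is radial too. Label the ends so that $i$ and $i'$ have depth $\ell$.

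Put $\alpha_i=r'_{i'}(\ell)/r_i(\ell)$ and $\alpha_j=1/\alpha_i$. Setting $s=\ell$ gives $r'_{j'}=\alpha_jr_j$. The function $\psi=r_i-\alpha_jr'_{i'}$ then satisfies $\psi(g)r_j(s)+r_j(g)\psi(s)=0$. Taking first $g=s=\ell+1$, and then only $s=\ell+1$, gives $\psi=0$. This proves the first identity in (6).

The functions $r_i$ and $r_j$ are linearly independent, so (10) becomes

$$z'_{i'}=\alpha_iz_i,\qquad z'_{j'}=\alpha_jz_j\qquad(\hat z\in\mathcal U_{3a}). \tag{13}$$

**Writing.** Event $3a$ acts by $\hat A-\hat B$, where $\hat B$ is the direct sum of the adjacency matrices of the two failed edges. By (13), on $\mathcal U_{3a}$,

$$\hat B\hat z=z_j\hat b_i+z_i\hat b_j,\qquad \hat b_u=(\delta_u,\delta_{u'}/\alpha_u).$$

As $\hat z$ ranges over $\mathcal K$, the pair $(z_i,z_j)$ ranges over $\mathbb R^2$. To see this, take $\hat A^s\hat\delta$ with $s=\ell,\ell+1$ if $\ell\ge1$, and with $s=1,2$ if $\ell=0$. Therefore

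$$\hat B\,\mathcal U_{3a}=\hat B\mathcal K={\rm span}\{\hat b_i,\hat b_j\}.$$

For $a<m$, equations (8) and (9) give $\hat A(\hat A-\hat B)\mathcal U_{3a}\subseteq\mathcal U_{3a+3}$. Applied to $\mathcal K$, this shows that $\hat A\hat b_i$ and $\hat A\hat b_j$ lie in $\mathcal U_{3a+3}$. Applied to all of $\mathcal U_{3a}$, it then shows that

$$\mathcal U_{3a}=\hat A^2\mathcal U_{3a}\subseteq\mathcal U_{3a+3}.$$

So, for either end $i$ of $e_a$ and every $b>a$, we have $\hat A\hat b_i\in\mathcal U_{3b}$. Applying (13) at an end $u$ of $e_b$ gives

$$A'_{u'i'}=\alpha_i\alpha_uA_{ui}.$$

Both entries lie in $\{0,1\}$ and the factor is positive, so they are equal. For pairs from the same event, equality is immediate.

Finally, $(Ax,A'x')\in\mathcal U_1\subseteq\mathcal U_{3a}$ for every $a$, so (13) gives the second identity in (6). ∎

**Lemma 4.** *If $R=R'$ and two balanced words are matched, the instances are equivalent.*

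*Proof.* Every node lies on a radial edge, and a balanced word contains every radial edge. Hence the pairs of Lemma 3 cover both node sets.

In each graph, group the non-root nodes by their neighborhoods, and put the root in a class of its own. The pairs preserve adjacency, non-adjacency and depth. They therefore induce a bijection $U\mapsto U'$ between classes with the same properties.

Let $U$ and $V$ be adjacent classes of different depths. All $|U||V|$ edges between them are radial. The letter $e_a$ joins $U$ to $V$ exactly when $e_a'$ joins $U'$ to $V'$. Balance gives

$$\big||U||V|-|U'||V'|\big|\,\frac mR\le 2R\cdot\frac{m}{3R^2}.$$

The two integer products differ by less than one, so they are equal. Starting at the root, induction on depth gives $|U|=|U'|$ for every class.

Any bijection that maps each $U$ onto $U'$ is now a rooted isomorphism. Thus $r'_{i'}=r_i$ for all pairs, and $\alpha_i=1$ in (6). Since $Ax$ and $A'x'$ are constant on classes, the isomorphism carries one to the other. ∎

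## References

[1] E. Isufi, A. Loukas, A. Simonetto, and G. Leus, "Filtering random graph processes over random time-varying graphs," *IEEE Trans. Signal Process.*, 2017.

[2] Z. Gao, E. Isufi, and A. Ribeiro, "Stochastic graph neural networks," *IEEE Trans. Signal Process.*, 2021.

[3] Z. Gao and E. Isufi, "Learning stochastic graph neural networks with constrained variance," arXiv:2201.12611.

[4] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" *ICLR*, 2019.

[5] C. Morris et al., "Weisfeiler and Leman go neural: Higher-order graph neural networks," *AAAI*, 2019.

[6] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz, "The surprising power of graph neural networks with random node initialization," *IJCAI*, 2021.

[7] L. Gonon, T. Meyer-Brandis, and N. Weber, "Universality and approximation rates of graph neural networks with random features," arXiv:2607.26699.

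[8] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809.

[9] C. I. Kanatsoulis and A. Ribeiro, "Representation power of graph neural networks: Improved expressivity via algebraic analysis," arXiv:2205.09801.

[10] P. A. Papp, K. Martinkus, L. Faber, and R. Wattenhofer, "DropGNN: Random dropouts increase the expressiveness of graph neural networks," *NeurIPS*, 2021.

[11] I. Benjamini and L. Lovász, "Global information from local observation," *FOCS*, 2002.

[12] I. Benjamini, G. Kozma, L. Lovász, D. Romik, and G. Tardos, "Waiting for a bat to fly by (in polynomial time)," arXiv:math/0310435.

[13] S. Micali and Z. A. Zhu, "Reconstructing Markov processes from independent and anonymous experiments," *Discrete Appl. Math.*, vol. 200, 2016.

[14] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Autom. Control*, 1984.

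[15] M. A. Rahimian and V. M. Preciado, "Detection and isolation of link failures under the agreement protocol," arXiv:1308.1968.

[16] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.
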